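\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bz}{\bm{z}}
\newcommand{\by}{\bm{y}}
\newcommand{\be}{\bm{\eta}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^{*}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tol}{\mathsf{tol}}

\title{A Sharp NP-Hardness Threshold For The Least-Squares Oracle\\ In Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

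\begin{document}
\maketitle

\begin{abstract}
We study the least-squares problem of real phase retrieval when the $n$ measurement vectors in $\real^d$ are Gaussian and an adversary who sees them perturbs the responses. This problem is the oracle in the alternating minimization algorithm of Barik, Krishna and Tan, who asked whether it can be solved when the perturbation depends on the measurement vectors. We show that the answer changes sharply at $n=d\log d$. For every small $\delta>0$ and $(2+\delta)d\le n\le(1-\delta)d\log d$, the problem is NP-hard on all but a vanishing fraction of Gaussian designs. This holds even if only a vanishing fraction of the responses is changed, each by at most $d^{-1/2+\delta}$, and the exponent $-1/2$ is optimal. For $n\ge(1+\delta)d\log d$, gradient descent from a small random initialization finds the global minimizer under every perturbation of small constant size. With gradient descent as its oracle, alternating minimization recovers the signal from $\calO(d\log d)$ measurements of which a constant fraction is arbitrarily corrupted.
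\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal $\bt^*\in\real^d$ given the responses
\begin{equation}\label{eq:model}
y_i=z_i^2+\eta_i,\qquad z_i=\inner{\bx_i}{\bt^*},\qquad i\in[n].
\end{equation}
The covariates $\bx_i\sim\mathcal N(0,I_d)$ are independent and form the rows of the design $X$. The signal is fixed, with $\|\bt^*\|=1$, and errors are measured by $\dist(\bt,\bt')=\min\{\|\bt-\bt'\|,\|\bt+\bt'\|\}$. Logarithms are natural. For $U\subseteq[n]$, the least-squares loss is
\begin{equation}\label{eq:loss}
L_U(\bt)=\frac14\sum_{i\in U}\big(\inner{\bx_i}{\bt}^2-y_i\big)^2,\qquad f_U=\frac1nL_U .
\end{equation}
We omit $U$ when $U=[n]$. This loss is the standard example of a nonconvex objective that is hard in the worst case and becomes tractable when the design is random.

\citet{barik} build a robust recovery algorithm on an oracle that minimizes $f_U$ globally. They construct the oracle when the corruptions are independent of the covariates. They leave open whether independence can be dropped, and whether a constant fraction of corruptions can be handled. We answer both questions. The answer to the first is that a Gaussian design does not by itself make least squares tractable. Our contributions are as follows.
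\begin{itemize}
\item For $(2+\delta)d\le n\le(1-\delta)d\log d$, minimizing $f$ is NP-hard under perturbations with $\|\be\|_\infty\le d^{-1/2+\delta}$ and $\|\be\|_0=o(d)$. The design is left untouched. As far as we know, this is the first NP-hardness result for phase retrieval in which the measurements are Gaussian and determine every signal stably.
\item Both parameters are sharp. The problem is solvable in polynomial time if $n\ge(1+\delta)d\log d$ and $\|\be\|_\infty\le c$, and also if $n\ge Cd$ and $\|\be\|_\infty\le c\,d^{-1/2}$. So for adversarially perturbed data, the familiar factor $\log d$ in the theory of this loss marks a computational phase transition, with leading constant one.
\item Our algorithmic guarantee holds simultaneously for all large subsets $U$ and all admissible responses. It yields geometric convergence of the algorithm of \citet{barik} to $\pm\bt^*$ under a constant fraction of adaptive corruptions.
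\end{itemize}

\section{Solving The Least-Squares Problem}

Earlier work gives tractability for random designs and hardness for special ones.

\subsubsection*{Gaussian Designs}
Without noise, gradient descent minimizes $f$ from a spectral initialization when $n\ge Cd\log d$ \citep{wf}, and from a random one when $n\ge Cd\log^{13}d$ \citep{ccfm}. The landscape is benign for $n\ge Cd\log^3d$ \citep{sqw}, and even for $n\ge Cd\log d$ \citep{cai}. With noise, \citet{hx} bound the error of the global minimizer, \citet{mcrae} bounds the error of second-order critical points, and \citet{peng} analyze gradient descent for $n\ge Cd\log^3n$. Truncating the loss removes the logarithm \citep{twf}, but changes the estimator.

The closest work is that of \citet{lww}. They show that local convexity of the noiseless loss fails when $n=o(d\log d)$, by moving $\bt^*$ until it is orthogonal to the covariate with the largest response. We use the same displacement. A failure of convexity obstructs one method of analysis, whereas our result applies to all polynomial-time algorithms. \citet{mz} study algorithmic thresholds for nonconvex empirical risks with random labels.

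\subsubsection*{Hardness Results}
Phase retrieval is NP-hard for structured measurements \citep{sc}, and for $d+1$ measurements, which are too few to determine every signal \citep{fickus}. The idea of hiding a small worst-case instance inside a large random one comes from semirandom graph problems \citep{fk,fg}. There the adversary edits the graph. Here it cannot alter $X$, and has to create the instance through small changes to $\by$.

\section{Least Squares With Corruptions}

In the strong corruption model of \citet{barik}, an adversary inspects $X$ and $\bt^*$ and then replaces up to $k$ responses. For small constant $k/n$, the signal can be recovered efficiently by methods that avoid the loss \eqref{eq:loss} \citep{hand,zcl,dr}. See \citet{hlx} for breakdown points and \citet{db} for corrupted covariates. Our subject is the loss \eqref{eq:loss} itself. To state the threshold, we bound the size of the perturbation.

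\begin{definition}[Efficient oracle]\label{def:oracle}
Let $n=n(d)$ be computable in polynomial time and let $\sigma=\sigma(d)>0$. An efficient oracle for $(n,\sigma)$ is a randomized algorithm with input $(X,\by,\tol)$ and running time $\mathrm{poly}(n,\log(1/\tol))$ that has the following property for all large $d$ and each unit $\bt^*$. With probability at least $1/2$ over $X$, for every $\be$ with $\|\be\|_\infty\le\sigma$, it returns a point within distance $\tol$ of a global minimizer of $f$ with probability at least $2/3$ over its own coins. Real inputs may be read to any polynomial number of bits.
\end{definition}

\begin{problem}\label{prob}
For which sample sizes $n$ and perturbation levels $\sigma$ does an efficient oracle exist?
\end{problem}

\section{Geometry Of The Loss Function}

Two heuristic observations explain the answer. The proofs do not rely on them.

\subsection{A large response creates a double well}
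Suppose that a point $\bt_0$ near $\bt^*$ fits every measurement except the $j$-th, and that $\inner{\bx_j}{\bt_0}=0$. The other measurements contribute a Hessian of about $2nI$ in directions orthogonal to $\bt^*$. Moving from $\bt_0$ until $\inner{\bx_j}{\bt}=u$ therefore costs them about $\beta u^2/2$, where $\beta\approx2n/d$. The total loss along this path is
\[
\tfrac14(u^2-y_j)^2+\tfrac12\beta u^2=\tfrac14\big(u^2-(y_j-\beta)\big)^2+\text{const}.
\]
It has two symmetric wells exactly when $y_j>\beta$. The largest clean response is about $2\log n$, so such responses occur naturally when $n<d\log d$. Moreover, $\bt_0$ can be chosen within about $d^{-1/2}$ of $\bt^*$. A perturbation of that size in the other responses is enough to make $\bt_0$ their best fit.

\subsection{Small perturbations couple the wells}
Below the threshold, polynomially many measurements can be turned into double wells, each encoding a sign. Changing $y_i$ by $\eta_i$ adds $-\eta_i\bx_i\bx_i^\top$ to the Hessian. By combining many such changes, the adversary can prescribe the pairwise interactions between the signs. Minimizing the loss then means solving Max-Cut.

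\section{Main Theoretical Results}

The first theorem answers Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/10]$ there are constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $(2+\delta)d\le n\le(1-\delta)d\log d$ and $\sigma\ge d^{-1/2+\delta}$, there is no efficient oracle unless $\mathsf{NP}=\mathsf{RP}$. This remains true if $\tol$ is fixed to $d^{-1/2}$.
\item[(b)] If $n\ge(1+\delta)d\log d$ and $\sigma\le c$, there is an efficient oracle.
\item[(c)] If $n\ge Cd$ and $\sigma\le c\,d^{-1/2}$, there is an efficient oracle.
\end{enumerate}
In (b) and (c), the oracle works for a $1-o(1)$ fraction of designs.
\end{theorem}

Part (a) comes from the following reduction, which covers a wider range of $n$.

\begin{theorem}\label{thm:red}
For every $\delta\in(0,1/10]$ there are a constant $\gamma>0$ and a polynomial-time procedure with the following property. Let $(2+\delta)d\le n\le d^{1+\gamma}$ and $m=\lfloor d^\gamma\rfloor$. With probability $1-o(1)$ over $X$, for every graph $\mathcal G$ on $m$ vertices, the procedure maps $(X,\bt^*,\mathcal G)$ to nonnegative responses $\by$ and a set $S$ of $m$ indices, identified with the vertices, such that:
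\begin{enumerate}
\item[(i)] $\|\be\|_0\le d^{1-\gamma}$, and $|\eta_i|\le d^{-1/2+\delta}$ for all $i\notin S$.
\item[(ii)] $y_j=\max\{z_j^2,(2+\delta)n/d\}$ for $j\in S$. If $n\le(1-\delta)d\log d$, then $\eta_j=0$ for all $j\in S$.
\item[(iii)] If $f(\bt)\le\min f+n^{-3/2}$, or if $\bt$ is within distance $d^{-1/2}$ of a global minimizer of $f$, then the signs of $\inner{\bx_j}{\bt}$, $j\in S$, form a maximum cut of $\mathcal G$.
\end{enumerate}
\end{theorem}

We make three remarks.
\begin{enumerate}
\item The hard instances have $k\le n^{1-\gamma}$ corruptions, so they belong to the favorable corruption regime of \citet{barik}. If the size of the corruptions is unrestricted, hardness persists up to $n=d^{1+\gamma}$. This includes every sample size $d\,\mathrm{polylog}(d)$ above $(2+\delta)d$.
\item What is hard is computing the least-squares estimator, even when $\bt^*$ is given. Estimating $\bt^*$ to within $\calO(\sigma)$ is easy for $n\ge Cd$ and small $\sigma$, by discarding the largest responses and applying Theorem~\ref{thm:gd} below.
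\item The hardness concerns the oracle as a general primitive, on $U=[n]$. It does not say that the particular calls made by alternating minimization are hard. Theorem~\ref{thm:am} shows that they are easy once $n\ge Cd\log n$ and $k/n$ is small.
\end{enumerate}

\section{Proof Sketch of Theorem~\ref{thm:red}}\label{sec:sketch}

We give the construction and the three lemmas behind it. All proofs are in Appendix~\ref{app:red}. Put
\[
\tau=\delta/6\le1/60,\qquad \lambda=d^{-1/2+\tau},\qquad \xi=d^{-1/2+5\tau}.
\]
In this section and in Appendix~\ref{app:red}, the statements $a\lesssim b$ and $a=\Os(b)$ mean that $|a|\le d^{C\gamma}b$ for all large $d$, where $C$ is an absolute constant that does not depend on $\delta$ or $\gamma$. Thus $m$, $n/d$, $\log n$ and constants depending on $\delta$ are all $\lesssim1$. The notation is used finitely many times, and we fix $\gamma$ to be a sufficiently small absolute multiple of $\tau$. We write $X_J$ for the rows of $X$ indexed by $J$, and $\mathcal E$ for the edge set of $\mathcal G$.

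\subsection{Construction of the responses}

\paragraph{The wells.} Let $S$ index the $m$ largest values of $|z_j|$, and let $R=[n]\setminus S$. Define $y_j$ for $j\in S$ as in (ii). With $\Pi=I-\bt^*\bt^{*\top}$ and $\bg_j=\Pi\bx_j$, set
\[
A=2\sum_{i\in R}z_i^2\bx_i\bx_i^\top,\qquad \beta=\frac1{\tr(\Pi A^{-1})},\qquad \bv_j=\beta A^{-1}\bg_j,\qquad \rho_j=\sqrt{y_j-\beta}\qquad(j\in S).
\]
Let $V$ be the $d\times m$ matrix with columns $\bv_j$. Put $a_{ij}=\inner{\bx_i}{\bv_j}$ for $i\in R$, and $\Gamma=\beta^2X_RA^{-1}\Pi A^{-1}X_R^\top$.

\paragraph{The couplings.} Let $T=\{i:d^{-4\tau}\le|z_i|\le2d^{-4\tau}\}$ and $D=\sum_{i\in T}\Gamma_{ii}^2$. Set
\begin{equation}\label{eq:etaT}
\eta_i=-\frac{\lambda}{D}\sum_{\{j,l\}\in\mathcal E}\frac{a_{ij}a_{il}}{\rho_j\rho_l}\qquad(i\in T).
\end{equation}
Put $B=\sum_{i\in T}\eta_i\bx_i\bx_i^\top$, $H=A-B$ and $\bb_T=\sum_{i\in T}\eta_iz_i\bx_i$. We use rows with small $|z_i|$ because they change the Hessian, through $B$, while barely changing the gradient, through $\bb_T$.

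\paragraph{Balancing the wells.} Let $P$ consist of the first $\lfloor d^{1-2\gamma}\rfloor$ indices with $1/2\le|z_i|\le1$. Put $A_P=2\sum_{i\in P}z_i^2\bx_i\bx_i^\top$ and $N=X_SH^{-1}A_PV$, and set
\begin{equation}\label{eq:etaP}
\bm\zeta=-N^{-1}\big(\bz_S+X_SH^{-1}\bb_T\big),\qquad \eta_i=2z_i\inner{\bx_i}{V\bm\zeta}\qquad(i\in P).
\end{equation}
All other $\eta_i$ with $i\in R$ are zero. Then $\bb:=\sum_{i\in R}\eta_iz_i\bx_i=\bb_T+A_PV\bm\zeta$, and the choice of $\bm\zeta$ gives $X_SH^{-1}\bb=-\bz_S$. Hence the points
\begin{equation}\label{eq:family}
\bt(\bu)=\bt^*+H^{-1}\bb+V\bu,\quad \bu\in\real^S,\qquad\text{satisfy}\qquad X_S\bt(\bu)=X_SV\bu .
\end{equation}

\subsection{Reduction to $m$ variables}

The first lemma contains the probabilistic work.

\begin{lemma}\label{lem:inst}
With probability $1-o(1)$ over $X$, the following hold for every $\mathcal G$ and every $\|\bu\|\lesssim1$. The construction is well defined, $\beta\lesssim1$, $3\le\rho_j\lesssim1$, and:
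\begin{enumerate}
\item[(a)] $\|\be_T\|_\infty\lesssim\xi$, $\|\be_P\|_\infty\lesssim d^{-1/2}$ and $\|\bb\|\lesssim d^{1/2}$.
\item[(b)] $\|V\|\lesssim d^{-1/2}$, $\|X_SV-I\|\lesssim d^{-1/2}$, and
\[
\tfrac12\bu^\top V^\top HV\bu=\tfrac12\beta\|\bu\|^2+\lambda\sum_{\{j,l\}\in\mathcal E}\frac{u_ju_l}{\rho_j\rho_l}+\Os(d^{-1/2}).
\]
\item[(c)] $\|\bt(\bu)-\bt^*\|\lesssim d^{-1/2}$ and $\|X_R(\bt(\bu)-\bt^*)\|_4\lesssim d^{-1/4}$.
\end{enumerate}
\end{lemma}

The bound in $\ell_4$ makes the cubic and quartic parts of $L_R$ negligible along the family \eqref{eq:family}. What remains of the loss is
\[
\Phi(\bu)=\frac14\sum_{j\in S}(u_j^2-\rho_j^2)^2+\lambda\sum_{\{j,l\}\in\mathcal E}\frac{u_ju_l}{\rho_j\rho_l}.
\]
The next two lemmas hold on the event of Lemma~\ref{lem:inst}.

\begin{lemma}\label{lem:up}
There is a number $L_0$ such that $L(\bt(\bu))=L_0+\Phi(\bu)+\Os(d^{-1/2})$ whenever $\|\bu\|\lesssim1$.
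\end{lemma}

We must also exclude better points elsewhere in $\real^d$. This is where $n\ge(2+\delta)d$ is used.

\begin{lemma}\label{lem:low}
If $\inner{\bt}{\bt^*}\ge0$ and $L(\bt)\le L(\bt^*)+1$, then $\bu=X_S\bt$ satisfies $\|\bu\|\lesssim1$ and $L(\bt)\ge L_0+\Phi(\bu)-\Os(d^{-1/2})$.
\end{lemma}

The first term of $\Phi$ forces $u_j\approx\pm\rho_j$. The second then equals $\lambda(|\mathcal E|-2\,\mathrm{cut})$. Since $\lambda$ is polynomially larger than the errors, every near-minimizer encodes a maximum cut.

\section{Constructing The Oracle}

Above the threshold, the oracle is Algorithm~\ref{alg:gd}. A very small initialization makes the first iterations act as a power method, an idea we take from \citet{ss}. After that we follow the signal and orthogonal components, as \citet{ccfm} and \citet{barik} do. Leave-one-out arguments do not apply to adaptive responses, so we use uniform inequalities instead.

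\begin{algorithm}[h]
\caption{\textsc{Gradient Descent From A Small Random Point}}\label{alg:gd}
\textbf{Input}: $X$, $\by$, $U\subseteq[n]$, $\tol\in(0,1)$\\
\textbf{Parameters}: $\delta$, $\mu=c/\sqrt d$, $t_{\max}=\lceil C\sqrt d\log(n/\tol)\rceil$
\begin{algorithmic}[1]
\STATE Draw $\bt$ uniformly from the sphere of radius $n^{-80/\delta}$.
\STATE Repeat $t_{\max}$ times: $\bt\leftarrow\bt-\mu\nabla f_U(\bt)$.
\STATE \textbf{return} $\bt$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gd}
For every $\delta\in(0,1/10]$ there are $c,C>0$ such that, if $n\ge Cd$, the following holds with probability $1-\calO(1/n)$ over $X$. Let $(U,\by)$ be any pair with
\begin{equation}\label{eq:adm}
|U|\ge(1-c)n,\qquad \|\be_U\|_2\le c\sqrt n,\qquad \max_{i\in U}|y_i|\le(2-\delta)\frac nd .
\end{equation}
Then $f_U$ has exactly two global minimizers $\pm\bt_U$, and $\dist(\bt_U,\bt^*)\le3\|\be_U\|_2/\sqrt n$. With probability at least $1-1/n$ over its initialization, Algorithm~\ref{alg:gd} returns a point within $\tol$ of $\pm\bt_U$.
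\end{theorem}

The constant $2$ in \eqref{eq:adm} is optimal. For $d\log d\le n\le d^{1+\gamma}$, the hard instances of Theorem~\ref{thm:red} have $\|\be\|_2=o(\sqrt n)$ and $\max_i|y_i|\le(2+\delta)n/d$.

We can now implement the algorithm of \citet{barik}, without its early stopping rule. It discards the negative responses and then the largest ones, leaving a set $\tilde S$ of $n-k$ indices. It starts at $\bt^1=\bm0$. In round $t$, it selects the set $U^t\subset\tilde S$ of the $n-2k$ smallest absolute residuals at $\bt^t$, and lets $\bt^{t+1}$ minimize $f_{U^t}$. We compute this minimizer with Algorithm~\ref{alg:gd}, taking $\delta=1/10$.

\begin{theorem}\label{thm:am}
There are absolute constants $\epsilon_0,C>0$ such that, if $n\ge Cd\log n$ and $k\le\epsilon_0n$, the following holds with probability $1-\calO(1/n)$ over $X$. For every corruption of at most $k$ responses, every pair $(U^t,\by)$ satisfies \eqref{eq:adm}. Whenever the call to Algorithm~\ref{alg:gd} succeeds,
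\[
\dist(\bt^{t+1},\bt^*)\le\tfrac12\dist(\bt^t,\bt^*)+\tol .
\]
\end{theorem}

The guarantee of \citet{barik} is an error $\tilde{\calO}(\sqrt{k/n})$ for vanishing $k/n$, given an oracle. Their Proposition~1 is stated as an impossibility result for constant $k/n$. Its proof compares the laws of a single measurement, so it does not restrict estimators that use all $n$.

\section{Conclusion}

Under small adversarial perturbations, least-squares phase retrieval with a Gaussian design passes from NP-hard to solvable by gradient descent at $n=d\log d$. The transition occurs where the largest response crosses $2n/d$, which gives a complexity-theoretic reason for discarding large responses. Our hardness result is asymptotic and concerns inverse-polynomial accuracy. We do not treat complex signals, and we do not know the complexity below the threshold when the noise is independent of the design.

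\begin{thebibliography}{99}\small
\bibitem[Bandeira et al.(2014)]{bcmn} A.~Bandeira, J.~Cahill, D.~Mixon, A.~Nelson. Saving phase: injectivity and stability for phase retrieval. \emph{Appl. Comput. Harmon. Anal.} 37, 2014.
\bibitem[Barik et al.(2024)]{barik} A.~Barik, A.~Krishna, V.~Y.~F.~Tan. A sample efficient alternating minimization-based algorithm for robust phase retrieval. arXiv:2409.04733.
\bibitem[Cai et al.(2023)]{cai} J.-F.~Cai, M.~Huang, D.~Li, Y.~Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. \emph{Inverse Problems} 39, 2023.
\bibitem[Cand\`es et al.(2015)]{wf} E.~Cand\`es, X.~Li, M.~Soltanolkotabi. Phase retrieval via Wirtinger flow. \emph{IEEE Trans. Inf. Theory} 61, 2015.
\bibitem[Chen and Cand\`es(2015)]{twf} Y.~Chen, E.~Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{NeurIPS}, 2015.
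\bibitem[Chen et al.(2019)]{ccfm} Y.~Chen, Y.~Chi, J.~Fan, C.~Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.} 176, 2019.
\bibitem[Das and Batra(2026)]{db} S.~Das, J.~Batra. Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity. arXiv:2601.18245.
\bibitem[Duchi and Ruan(2019)]{dr} J.~Duchi, F.~Ruan. Solving (most) of a set of quadratic equalities. \emph{Inf. Inference} 8, 2019.
\bibitem[Feige and Grinberg(2020)]{fg} U.~Feige, V.~Grinberg. How to hide a clique? \emph{ICALP}, 2020.
\bibitem[Feige and Kilian(2001)]{fk} U.~Feige, J.~Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem[Fickus et al.(2014)]{fickus} M.~Fickus, D.~Mixon, A.~Nelson, Y.~Wang. Phase retrieval from very few measurements. \emph{Linear Algebra Appl.} 449, 2014.
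\bibitem[Garey et al.(1976)]{gjs} M.~Garey, D.~Johnson, L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 1976.
\bibitem[Hand(2017)]{hand} P.~Hand. PhaseLift is robust to a constant fraction of arbitrary errors. \emph{Appl. Comput. Harmon. Anal.} 42, 2017.
\bibitem[Huang et al.(2023)]{hlx} G.~Huang, S.~Li, H.~Xu. Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.
\bibitem[Huang and Xu(2020)]{hx} M.~Huang, Z.~Xu. Performance bounds of the intensity-based estimators for noisy phase retrieval. arXiv:2004.08764.
\bibitem[Liu et al.(2023)]{lww} K.~Liu, Z.~Wang, L.~Wu. The local landscape of phase retrieval under limited samples. arXiv:2311.15221.
\bibitem[McRae(2025)]{mcrae} A.~McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636.
\bibitem[Montanari and Zhou(2026)]{mz} A.~Montanari, K.~Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
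\bibitem[Peng et al.(2024)]{peng} H.~Peng, D.~Han, L.~Li, M.~Huang. Noisy phase retrieval from subgaussian measurements. arXiv:2412.07401.
\bibitem[Sahinoglou and Cabrera(1991)]{sc} H.~Sahinoglou, S.~Cabrera. On phase retrieval of finite-length sequences using the initial time sample. \emph{IEEE Trans. Circuits Syst.} 38, 1991.
\bibitem[St\"oger and Soltanolkotabi(2021)]{ss} D.~St\"oger, M.~Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.
\bibitem[Sun et al.(2018)]{sqw} J.~Sun, Q.~Qu, J.~Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.} 18, 2018.
\bibitem[Vershynin(2010)]{ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\bibitem[Zhang et al.(2016)]{zcl} H.~Zhang, Y.~Chi, Y.~Liang. Median-truncated nonconvex approach for phase retrieval with outliers. arXiv:1603.03805.
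\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:red}}\label{app:red}

The event of Lemma~\ref{lem:inst} is understood to include the bounds \eqref{eq:std1} and \eqref{eq:std2} and the conclusion of Lemma~\ref{lem:stab}, all from Appendix~\ref{app:aux}.

\subsection{Proof of Lemma~\ref{lem:inst}}

\paragraph{Step 1: quantities determined by $\bz$ and $X_R$.}
The expected number of indices with $z_i^2\ge(2-\delta)\log d$ is at least $d^{\delta/3}$, and $\gamma\le\delta/6$. So binomial concentration gives, with probability $1-o(1)$,
\begin{equation}\label{eq:sets}
\min_{j\in S}z_j^2\ge(2-\delta)\log d,\qquad \tfrac12nd^{-4\tau}\le|T|\le nd^{-4\tau},
\end{equation}
and $P$ exists. The sets $S,T,P$ are disjoint for large $d$.

Lemma~\ref{lem:stab}, with one vector equal to $\bt^*$, gives $A\succeq2c_0nI$. Hence $\|A^{-1}\|\lesssim1/d$ and $\beta\gtrsim1$. Also $\|A\|,\|A_P\|\lesssim d$ and $\tr A\le(2+o(1))nd$. The Cauchy--Schwarz inequality gives $(d-1)^2\le\tr(\Pi A)\,\tr(\Pi A^{-1})$, so
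\[
\beta\le(2+o(1))\,n/d .
\]
Since $y_j\ge(2+\delta)n/d$ for $j\in S$, it follows that $\rho_j^2\ge\delta y_j/3$. This tends to infinity by \eqref{eq:sets}. Also $\rho_j^2\le y_j\lesssim1$.

We have $\|\Gamma\|\lesssim1/d$ and $\Gamma_{ii}=\beta^2\big(\|A^{-1}\bx_i\|^2-\inner{\bx_i}{A^{-1}\bt^*}^2\big)$. Here $\|A^{-1}\bx_i\|^2\gtrsim1/d$ for each $i$, while $\sum_{i\in R}\inner{\bx_i}{A^{-1}\bt^*}^2\lesssim1/d$. Thus $\sum_{i\in J}\Gamma_{ii}\gtrsim|J|/d$ for $J=T$ and for $J=P$. Consequently
\begin{equation}\label{eq:Dnu}
D\ge\frac{(\sum_{i\in T}\Gamma_{ii})^2}{|T|}\gtrsim d^{-1-4\tau},\qquad
\nu:=\beta\,\tr(\Pi A^{-1}A_PA^{-1})=\frac2\beta\sum_{i\in P}z_i^2\Gamma_{ii}\gtrsim1 .
\end{equation}
In particular, $\lambda/D\lesssim d^{1/2+5\tau}$.

\paragraph{Step 2: randomness of the rows in $S$.}
Condition on $\bz$ and $X_R$. The set $S$ depends only on $\bz$, so the vectors $\bg_j$, $j\in S$, are independent $\mathcal N(0,\Pi)$. The vectors $\bm a_j=X_R\bv_j$ are independent $\mathcal N(0,\Gamma)$. We claim that with probability $1-o(1)$, for all $j,l,p,q\in S$ with $j\ne l$,
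\begin{gather}
\|X_SV-I\|+\|V^\top AV-\beta I\|+\|X_SA^{-1}A_PV-\nu I\|\lesssim d^{-1/2},\label{eq:e1}\\
\|\bm a_p\|_\infty+\|X_RA^{-1}A_P\bv_p\|_\infty\lesssim d^{-1/2},\label{eq:e2}\\
\sum_{i\in T}a_{ij}a_{il}a_{ip}a_{iq}=D\cdot\mathbf 1_{\{p,q\}=\{j,l\}}+\Os(d^{-3/2}),\label{eq:e3}\\
\Big\|X_RA^{-1}\sum_{i\in T}z_ia_{ij}a_{il}\bx_i\Big\|_4\lesssim d^{-3/4-5\tau}.\label{eq:e4}
\end{gather}
None of these statements involves $\mathcal G$. We will apply Chebyshev's inequality to $\calO(m^4)$ variables at $m^3$ standard deviations. The factor $m^3$ is absorbed by $\lesssim$.

For \eqref{eq:e1}, each entry of $X_SV$, $V^\top AV$ and $X_SA^{-1}A_PV$ has the form $\bx_p^\top M\bg_q$ or $\bg_p^\top M\bg_q$, where $M$ is a fixed symmetric matrix with $\|M\|\lesssim1/d$. Its mean is $\tr(\Pi M)\mathbf 1_{p=q}$, and the three traces are $1$, $\beta$ and $\nu$. Its variance is at most $2\|M\|_F^2+z_p^2\|M\|^2\lesssim1/d$.

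For \eqref{eq:e2}, every coordinate is a centered Gaussian variable with variance $\lesssim1/d$, so Gaussian tails and a union bound suffice.

For \eqref{eq:e3}, independence of the $\bm a_j$ shows that the mean is $D$ if $\{p,q\}=\{j,l\}$ and zero otherwise. The Gaussian Poincar\'e inequality bounds the variance by $\|\Gamma\|$ times the expected squared norm of the gradient with respect to the $\bm a$'s. That expectation is $\calO(n\max_i\Gamma_{ii}^3)$, so the variance is $\lesssim d^{-3}$.

For \eqref{eq:e4}, let $M=X_RA^{-1}X_R^\top$, so that $\|M\|\lesssim1$. The vector in question has coordinates $Z_r=\sum_{i\in T}M_{ri}z_ia_{ij}a_{il}$. By \eqref{eq:e2},
\[
\|Z\|_2\lesssim|T|^{1/2}d^{-4\tau}d^{-1}\lesssim d^{-1/2-6\tau}.
\]
Given $\bm a_l$ with $\|\bm a_l\|_\infty\lesssim d^{-1/2}$, the variable $Z_r$ is a centered Gaussian with variance at most $\|\Gamma\|\sum_{i\in T}M_{ri}^2z_i^2a_{il}^2\lesssim d^{-2-8\tau}$. Hence $\|Z\|_\infty\lesssim d^{-1-4\tau}$ with probability $1-o(1)$, simultaneously for all pairs $j\ne l$. Now use $\|Z\|_4^2\le\|Z\|_2\|Z\|_\infty$.

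\paragraph{Step 3: consequences for every graph.}
First, $\|V\|\le\beta\|A^{-1}\|\|X_S\|\lesssim d^{-1/2}$. By \eqref{eq:etaT} and \eqref{eq:e2}, $\|\be_T\|_\infty\lesssim(\lambda/D)d^{-1}\lesssim\xi$. Therefore
\[
\|\bb_T\|\lesssim d^{1/2}|T|^{1/2}\xi d^{-4\tau}\lesssim d^{1/2},\qquad \|B\|\lesssim d\xi,\qquad \|H^{-1}\|\lesssim\frac1d,\qquad \|H^{-1}-A^{-1}\|\lesssim\frac\xi d .
\]
With \eqref{eq:e1}, this gives $\|N-\nu I\|\lesssim d^{-1/2}+d^{1/2}(\xi/d)\,d\cdot d^{-1/2}\lesssim\xi$. By \eqref{eq:Dnu}, $N$ is invertible and $\|N^{-1}\|\lesssim1$. Hence $\|\bm\zeta\|\lesssim1$. Now \eqref{eq:etaP} and \eqref{eq:e2} give $\|\be_P\|_\infty\lesssim d^{-1/2}$, and $\|\bb\|\le\|\bb_T\|+\|A_PV\bm\zeta\|\lesssim d^{1/2}$. This proves (a).

By \eqref{eq:etaT} and \eqref{eq:e3},
\[
(V^\top BV)_{pq}=\sum_{i\in T}\eta_ia_{ip}a_{iq}=-\frac{\lambda}{\rho_p\rho_q}\mathbf 1_{\{p,q\}\in\mathcal E}+\Os(d^{-1+5\tau}).
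\]
Together with \eqref{eq:e1} and $H=A-B$, this proves (b).

The first bound in (c) follows from the bounds on $H^{-1}$, $\bb$ and $V$. For the second, write
\[
X_R(\bt(\bu)-\bt^*)=X_RA^{-1}\bb_T+X_RA^{-1}A_PV\bm\zeta+X_RV\bu+X_R(H^{-1}-A^{-1})\bb .
\]
By \eqref{eq:e4}, the first term has $\ell_4$ norm $\lesssim(\lambda/D)d^{-3/4-5\tau}\lesssim d^{-1/4}$. By \eqref{eq:e2}, the next two have $\ell_4$ norm $\lesssim n^{1/4}d^{-1/2}\lesssim d^{-1/4}$. The last has $\ell_2$ norm $\lesssim\xi\le d^{-1/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:up}}

For $\bm\Delta\in\real^d$ and $\bh=X_R\bm\Delta$, expanding $(2z_ih_i+h_i^2-\eta_i)^2$ gives the identity
\begin{equation}\label{eq:exp}
L_R(\bt^*+\bm\Delta)=\tfrac14\|\be_R\|^2-\bb^\top\bm\Delta+\tfrac12\bm\Delta^\top H\bm\Delta+\sum_{i\in R}\big(z_ih_i^3+\tfrac14h_i^4\big)-\tfrac12\sum_{i\in P}\eta_ih_i^2 .
\end{equation}
Take $\bm\Delta=H^{-1}\bb+V\bu$. The first three terms equal $\frac12\bu^\top V^\top HV\bu$ plus a number that does not depend on $\bu$. By Lemma~\ref{lem:inst}(c), $\|\bh\|_2\lesssim1$ and $\|\bh\|_4\lesssim d^{-1/4}$. So the two sums are
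\[
\lesssim\|\bh\|_2\|\bh\|_4^2+\|\bh\|_4^4+d^{-1/2}\|\bh\|_2^2\lesssim d^{-1/2}.
\]
Lemma~\ref{lem:inst}(b) and the relation $\rho_j^2=y_j-\beta$ now show that, for some $L_0$ independent of $\bu$,
\begin{equation}\label{eq:eff}
L_R(\bt(\bu))+\tfrac14\sum_{j\in S}(u_j^2-y_j)^2=L_0+\Phi(\bu)+\Os(d^{-1/2}).
\end{equation}
Finally, $X_S\bt(\bu)=\bu+\Os(d^{-1/2})$ by \eqref{eq:family}. Hence $L_S(\bt(\bu))$ equals the second term on the left of \eqref{eq:eff}, up to $\Os(d^{-1/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:low}}

We first prove a global growth inequality. Let $\bt'$ satisfy $\inner{\bt'}{\bt^*}\ge1/2$, and suppose that its residuals $r_i=\inner{\bx_i}{\bt'}^2-y_i$ are $o(1)$ uniformly over $i\in R$. With $\bw=\bt-\bt'$, we have exactly
\[
L_R(\bt)=L_R(\bt')+\inner{\nabla L_R(\bt')}{\bw}+\frac12\sum_{i\in R}r_i\inner{\bx_i}{\bw}^2+\frac14\sum_{i\in R}\inner{\bx_i}{\bw}^2\inner{\bx_i}{\bt+\bt'}^2 .
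\]
The first sum is $o(n)\|\bw\|^2$. Since $\|\bt+\bt'\|\ge\inner{\bt+\bt'}{\bt^*}\ge1/2$, Lemma~\ref{lem:stab} bounds the last term below by $c_0n\|\bw\|^2/16$. Thus, with $c_1=c_0/32$,
\begin{equation}\label{eq:grow}
L_R(\bt)\ge L_R(\bt')+\inner{\nabla L_R(\bt')}{\bw}+c_1n\|\bw\|^2 .
\end{equation}

Apply this first to $\bt'=\bt^*$, where the residuals are $-\eta_i$ and the gradient is $-\bb$. We get $L_R(\bt)\ge L_R(\bt^*)-\|\bb\|^2/(4c_1n)\ge L_R(\bt^*)-\Os(1)$. The hypothesis on $\bt$ then gives $L_S(\bt)\le L_S(\bt^*)+\Os(1)\lesssim1$. Hence $\bu=X_S\bt$ satisfies $\|\bu\|\lesssim1$.

Next take $\bt'=\bt(\bu)$, and put $\bh=X_R(\bt'-\bt^*)$. The residuals $2z_ih_i+h_i^2-\eta_i$ are $\lesssim d^{-1/4}$, so \eqref{eq:grow} applies. Differentiating \eqref{eq:exp} gives
\[
\nabla L_R(\bt(\bu))=HV\bu+X_R^\top\big(3z_ih_i^2+h_i^3-\eta_ih_i\mathbf 1_{i\in P}\big)_{i\in R}.
\]
The vector in parentheses has $\ell_2$ norm $\lesssim d^{-1/2}$. Moreover,
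\[
HV\bu=\beta\sum_{j\in S}u_j\bg_j-BV\bu=\beta X_S^\top\bu-\beta\inner{\bz_S}{\bu}\bt^*-BV\bu,
\]
and $\|BV\bu\|\lesssim d^{1/2}\xi=d^{5\tau}$. So the gradient equals $\beta X_S^\top\bu+\bm q$ with $\|\bm q\|\lesssim d^{5\tau}$. Also, $X_S\bw=(I-X_SV)\bu$ has norm $\lesssim d^{-1/2}$. By \eqref{eq:grow},
\[
L_R(\bt)\ge L_R(\bt(\bu))+\beta\inner{\bu}{X_S\bw}-\frac{\|\bm q\|^2}{4c_1n}\ge L_R(\bt(\bu))-\Os(d^{-1/2}),
\]
because $10\tau<1/2$. Add $L_S(\bt)=\frac14\sum_{j\in S}(u_j^2-y_j)^2$ and use \eqref{eq:eff}. \qed

\subsection{Completing the proof}

The support of $\be$ has size at most $m+nd^{-4\tau}+d^{1-2\gamma}\le d^{1-\gamma}$. By Lemma~\ref{lem:inst}(a), $|\eta_i|\le d^{-1/2+6\tau}=d^{-1/2+\delta}$ outside $S$. On $T\cup P$ we have $z_i^2\ge d^{-8\tau}>d^{-1/2+6\tau}$, so all responses are nonnegative. If $n\le(1-\delta)d\log d$, then $(2+\delta)n/d\le(2-\delta)\log d$, and \eqref{eq:sets} gives $\be_S=\bm0$. This proves (i) and (ii).

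For $\bm s\in\{\pm1\}^S$, let $\Psi(\bm s)=\sum_{\{j,l\}\in\mathcal E}s_js_l=|\mathcal E|-2\,\mathrm{cut}(\bm s)$. Lemma~\ref{lem:up}, applied with $u_j=s_j\rho_j$, gives
\[
\min L\le L_0+\lambda\min\Psi+\Os(d^{-1/2}).
\]
Suppose $f(\bt)\le\min f+n^{-3/2}$, so that $L(\bt)\le\min L+d^{-1/2}$. Negating $\bt$ changes neither the loss nor the cut, so assume $\inner{\bt}{\bt^*}\ge0$. Put $\bu=X_S\bt$, let $\bm s$ be its sign vector, and let $t=\max_j\big||u_j|-\rho_j\big|$. Lemma~\ref{lem:low} gives $t\lesssim1$. Since $\rho_j\ge3$, we have
\[
\tfrac14\sum_j(u_j^2-\rho_j^2)^2\ge2t^2,\qquad \Big|\frac{u_ju_l}{\rho_j\rho_l}-s_js_l\Big|\le2t+t^2\lesssim t .
\]
Therefore $\Phi(\bu)\ge2t^2+\lambda\Psi(\bm s)-\Os(\lambda t)\ge t^2+\lambda\Psi(\bm s)-\Os(\lambda^2)$. As $\lambda^2\le d^{-1/2}$, Lemma~\ref{lem:low} and the upper bound on $\min L$ yield
\[
t^2+\lambda\big(\Psi(\bm s)-\min\Psi\big)\lesssim d^{-1/2}.
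\]
The function $\Psi$ is integer valued and $\lambda=d^{-1/2+\tau}$. So $\Psi(\bm s)=\min\Psi$ and $t\le1/2$, and in particular $|u_j|\ge5/2$. Moving $\bt$ by at most $d^{-1/2}$ changes each $u_j$ by at most $2$, which preserves the signs. This proves (iii).

Finally, the construction uses comparisons, arithmetic, square roots and inverses of polynomially conditioned matrices. The comparisons that define $S,T,P$ have gaps at least $2^{-d}$ with probability $1-o(1)$. So any polynomial number of bits of $\by$ can be computed in polynomial time from polynomially many bits of $X$ and $\bt^*$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

For a fixed $J\subseteq[n]$, we have $\mathbb P\big[\|X_J\|>\sqrt d+\sqrt{|J|}+t\big]\le e^{-t^2/2}$; see \citet[Section 5.3.1]{ver}. By this bound, Gaussian tails and Chebyshev's inequality, for $n\ge d$ the following hold with probability $1-\calO(1/n)$:
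\begin{equation}\label{eq:std1}
\|X\|\le3\sqrt n,\qquad \max_iz_i^2\le4\log n,\qquad \sum_iz_i^8\le106\,n .
\end{equation}
With probability $1-o(1)$ we also have
\begin{equation}\label{eq:std2}
\max_iz_i^2\le2\log n,\qquad \sum_iz_i^2=(1+o(1))n,\qquad \|\bx_i\|^2=(1+o(1))d\ \text{ for all }i,
\end{equation}
where the last statement assumes $n\le d^2$.

The next lemma is a version of the strong complement property of \citet{bcmn}.

\begin{lemma}\label{lem:stab}
For $\delta\in(0,1/10]$ there is $c_0>0$ such that, if $n\ge(2+\delta)d$, then with probability $1-o(1)$,
\[
\sum_{i\in U}\inner{\bx_i}{\bv}^2\inner{\bx_i}{\bw}^2\ge c_0n\|\bv\|^2\|\bw\|^2\qquad\text{for all }\bv,\bw\text{ and all }|U|\ge(1-c_0)n .
\]
\end{lemma}
\begin{proof}
Let $\ell=\lceil(1/2-\delta/12)n\rceil$. Then $\ell\ge n/3$ and $\ell-d\ge\delta\ell/5$. Fix $t\in(0,1)$, and suppose that some unit vector has $|\inner{\bx_i}{\bv}|\le t$ on a set $J$ of $\ell$ indices. If $\|X\|\le3\sqrt n$, some point $\bv'$ of a fixed $t$-net of the sphere then has $\|X_J\bv'\|\le4t\sqrt n\le7t\sqrt\ell$. For fixed $J$ and $\bv'$, a volume bound shows that this has probability at most $(12t)^\ell$. The union bound gives $2^n(3/t)^d(12t)^\ell\le(288\,t^{\delta/5})^\ell$, which is $o(1)$ for a small constant $t$. Outside this event, any two unit vectors both have inner products larger than $t$ in absolute value with at least $n-2(\ell-1)\ge\delta n/6$ rows. Take $c_0=t^4\delta/12$.
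\end{proof}

The following lemma is the source of the sharp constant in Theorem~\ref{thm:gd}.

\begin{lemma}\label{lem:w}
With probability at least $1-1/n$, every $\bw\in[0,\infty)^n$ satisfies
\[
\Big\|\sum_iw_i\bx_i\bx_i^\top\Big\|^{1/2}\le\big(d\|\bw\|_\infty\big)^{1/2}+6\big(\sqrt n\|\bw\|_2\big)^{1/2}.
\]
In particular, $\|\sum_iw_i\bx_i\bx_i^\top\|\le2d\|\bw\|_\infty+72\sqrt n\|\bw\|_2$.
\end{lemma}
\begin{proof}
Put $\phi(j)=j\log(en/j)$, which increases on $[1,n]$, and $\phi(0)=0$. There are at most $e^{\phi(j)}$ sets of size $j$. Take $t^2=6\phi(j)$ in the bound on $\|X_J\|$. Except with probability $\sum_{j\ge1}e^{-2\phi(j)}\le1/n$, we get $\|X_J\|\le\sqrt d+4\sqrt{\phi(|J|)}$ for all $J$.

Let $J_r=\{i:w_i>r\}$, so that $\sum_iw_i\bx_i\bx_i^\top=\int_0^{\|\bw\|_\infty}X_{J_r}^\top X_{J_r}\,dr$. By Minkowski's inequality, the left side of the claim is at most $(d\|\bw\|_\infty)^{1/2}+4(\int\phi(|J_r|)\,dr)^{1/2}$. Order the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$. Since $\phi(j)\le\sum_{i\le j}\log(en/i)$,
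\[
\int\phi(|J_r|)\,dr\le\sum_iw_{(i)}\log(en/i)\le\sqrt{5n}\,\|\bw\|_2 .\qedhere
\]
\end{proof}

For a set $U$, define
\[
Y=\frac1n\sum_{i\in U}y_i\bx_i\bx_i^\top,\qquad Q(\bt)=\frac1n\sum_{i\in U}\inner{\bx_i}{\bt}^4,\qquad G(\bt)=\frac1n\sum_{i\in U}\inner{\bx_i}{\bt}^3\bx_i .
\]

\begin{lemma}\label{lem:unif}
For $0<\kappa<\delta\le1/10$ there are $c,C>0$ such that, if $n\ge Cd$, the following hold with probability $1-\calO(1/n)$ for every $U$ with $|U|\ge(1-c)n$.
\begin{enumerate}
\item[(a)] $\frac1n\sum_{i\in U}\inner{\bx_i}{\bv}^2\inner{\bx_i}{\bw}^2\ge1+2\inner{\bv}{\bw}^2-\kappa$ for all unit vectors $\bv,\bw$.
\item[(b)] $\big|\inner{G(\bt)}{\bt^*}-3\|\bt\|^2\inner{\bt}{\bt^*}\big|\le\kappa\,Q(\bt)^{3/4}$ for all $\bt$.
\item[(c)] If $(U,\by)$ satisfies \eqref{eq:adm}, then $\|Y-I-2\bt^*\bt^{*\top}\|\le2-\delta+\kappa$ and $\|Y\bt^*-3\bt^*\|\le\kappa$.
\end{enumerate}
\end{lemma}
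\begin{proof}
Choose $\kappa'$ small in terms of $\kappa$, then a truncation level $K$ large, then $c$ small and $C$ large. Let $\varphi$ clip its argument to $[-K,K]$.

Let $F$ be a bounded Lipschitz function on $\real^2$. On the event \eqref{eq:std1}, the average $\frac1n\sum_iF(\inner{\bx_i}{\bv},\inner{\bx_i}{\bw})$ is $\calO(\mathrm{Lip}\,F)$-Lipschitz in $(\bv,\bw)$. Hoeffding's inequality on a net therefore shows that it is within $\kappa'$ of its mean for all unit $\bv,\bw$, except with probability exponentially small in $n$. Deleting $cn$ rows changes it by at most $c\|F\|_\infty$.

For (a), take $F(p,q)=\varphi(p)^2\varphi(q)^2\le p^2q^2$. Its mean tends to $1+2\inner{\bv}{\bw}^2$ uniformly as $K\to\infty$.

For (b), by homogeneity let $\|\bt\|=1$, so that $Q(\bt)\ge1$ by (a). Take $F(p,q)=\varphi(p)^3\varphi(q)$, whose mean at $(\bt,\bt^*)$ tends to $3\inner{\bt}{\bt^*}$ uniformly. Clipping affects a set $J\subseteq U$ of at most $18n/K^2$ rows. By H\"older's inequality and \eqref{eq:std1}, the error it causes is at most
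\[
\frac1n\sum_{i\in J}|\inner{\bx_i}{\bt}|^3|z_i|\le Q(\bt)^{3/4}\big(106|J|/n\big)^{1/8}\le\kappa'Q(\bt)^{3/4}.
\]

For (c), the vectors $\varphi(z_i)\bx_i$ are sub-Gaussian. Concentration of sample second moments \citep[Section 5.4.1]{ver} shows that $\frac1n\sum_i\varphi(z_i)^2\bx_i\bx_i^\top$ is within $\kappa'$ of $I+2\bt^*\bt^{*\top}$ in operator norm. The rest of $Y$ is $E=\frac1n\sum_ie_i\bx_i\bx_i^\top$, where $e_i=y_i\mathbf 1_{i\in U}-\varphi(z_i)^2$. By \eqref{eq:adm} and \eqref{eq:std1},
\[
\|\bm e\|_2\le\big(c+\sqrt{106}\,K^{-2}+K^2\sqrt c\big)\sqrt n\le\kappa'\sqrt n,\qquad \|\bm e\|_\infty\le(2-\delta+\kappa')\,n/d .
\]
Let $\bar E=\frac1n\sum_i|e_i|\bx_i\bx_i^\top$. Lemma~\ref{lem:w} gives $\|E\|\le\|\bar E\|\le2-\delta+\calO(\sqrt{\kappa'})$. Also $\bt^{*\top}\bar E\bt^*=\frac1n\sum_i|e_i|z_i^2\le4\kappa'$. By the Cauchy--Schwarz inequality, $\|E\bt^*\|^2\le\|\bar E\|\cdot\bt^{*\top}\bar E\bt^*=\calO(\kappa')$.
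\end{proof}

\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

Choose $\kappa$ small in terms of $\delta$ and put $\omega=\sqrt\kappa$. Then take $c\le\kappa$ small and $C$ large. In this appendix, $\calO(\cdot)$ hides absolute constants only. We work on the events of Lemmas~\ref{lem:w} and~\ref{lem:unif}. Note that
\[
f_U(\bt)-f_U(\bm0)=\tfrac14Q(\bt)-\tfrac12\bt^\top Y\bt,\qquad \nabla f_U(\bt)=G(\bt)-Y\bt,\qquad \|Y\|\le5 .
\]

\subsection{The global minimizers}\label{app:min}

By Lemma~\ref{lem:unif}(a), $f_U$ is coercive. Any global minimizer $\hat\bt$ has $f_U(\hat\bt)\le f_U(\bt^*)$. The triangle inequality and Lemma~\ref{lem:unif}(a) then give
\[
(1-\kappa)\,n\,\|\hat\bt-\bt^*\|^2\|\hat\bt+\bt^*\|^2\le\sum_{i\in U}\big(\inner{\bx_i}{\hat\bt}^2-z_i^2\big)^2\le4\|\be_U\|_2^2 .
\]
One of the two norms on the left is at least $1$, so $\dist(\hat\bt,\bt^*)\le3\|\be_U\|_2/\sqrt n$. This bound does not use the conditions on $\by$ in \eqref{eq:adm}.

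Let $\mathcal B$ be the ball of radius $\delta/100$ around $\bt^*$. For $\bt\in\mathcal B$, parts (a) and (c) of Lemma~\ref{lem:unif} give
\[
\nabla^2f_U(\bt)=\frac3n\sum_{i\in U}\inner{\bx_i}{\bt}^2\bx_i\bx_i^\top-Y\succeq3(1-\kappa)\|\bt\|^2I+6\bt\bt^\top-2\bt^*\bt^{*\top}-(3-\delta+\kappa)I\succeq\frac\delta2I .
\]
Hence the global minimizers are $\pm\bt_U$ for a unique $\bt_U\in\mathcal B$.

\subsection{An invariant sublevel set}

Lemma~\ref{lem:w} with $w_i=\inner{\bx_i}{\bv}^2$ gives $Q(\bv)^{1/2}\le(72+2d/\sqrt n)\|\bv\|^2=\calO(\sqrt d)\|\bv\|^2$. By H\"older's inequality,
\begin{equation}\label{eq:smooth}
\|G(\bt)\|=\calO(d^{1/4})\,Q(\bt)^{3/4},\qquad \|\nabla^2f_U(\bt)\|=\calO(\sqrt d)\big(1+Q(\bt)^{1/2}\big).
\end{equation}
Let $\mathcal D=\{\bt:f_U(\bt)\le f_U(\bm0)\}$ and write $s=\|\bt\|^2$. On $\mathcal D$ we have $2s^2\le Q(\bt)\le10s$. Thus $s\le5$, $Q(\bt)\le50$, $Q(\bt)^{3/4}=\calO(\sqrt s)$ and $\|\nabla f_U(\bt)\|^2=\calO(\sqrt d)\,s$.

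The function $Q^{1/4}$ is a norm, and $Q(\mu\nabla f_U(\bt))^{1/4}=\calO(c)$. So $Q=\calO(1)$ along a gradient step from $\mathcal D$, and the Hessian there has norm $\calO(\sqrt d)$. For small $c$, the step does not increase $f_U$. Hence $\mathcal D$ is invariant.

\subsection{Alignment near the origin}

We use a subscript $+$ for values after one step. By Lemma~\ref{lem:unif}(c), $Y$ is within $\calO(\kappa)$ of $3\bt^*\bt^{*\top}+\Pi Y\Pi$, and $\|\Pi Y\Pi\|\le3-\delta+\kappa$. So $Y$ has top eigenvalue $\lambda_1=3+\calO(\kappa)$, and all other eigenvalues have modulus at most $\lambda_1-\delta/2$. A top unit eigenvector $\bv$ makes an angle $\calO(\kappa/\delta)$ with $\bt^*$.

Put $p=\inner{\bt}{\bv}$ and $q=\|\bt-p\bv\|$. With probability at least $1-1/n$, the initial point has $|p|\ge n^{-2}\|\bt\|$. By symmetry assume $p>0$. As long as $\|\bt\|\le n^{-2}$ and $\kappa p\le q\le n^2p$, \eqref{eq:smooth} gives $\|G(\bt)\|=\calO(d)\|\bt\|^3=\calO(p/n)$. Hence
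\[
p_+\ge p\big(1+\mu\lambda_1-\calO(\mu/n)\big),\qquad q_+\le q\big(1+\mu\lambda_1-\mu\delta/2+\calO(\mu/(\kappa n))\big).
\]
In each such step $p$ increases, $q/p$ is multiplied by at most $1-\mu\delta/4$, and $\|\bt\|$ is multiplied by at most $1+6\mu$. Since $n\ge1/\kappa$, we reach $q<\kappa p$ within $\lceil12\log n/(\mu\delta)\rceil$ steps. Throughout, $\|\bt\|\le2n^{-80/\delta+72/\delta}\le n^{-2}$, as required.

Write $a=\inner{\bt}{\bt^*}$ and $\chi=1-a^2/s$. At the end of this phase, $\chi=\calO(\kappa^2/\delta^2)\le\omega$ and $a\ge n^{-80/\delta-3}$. Also $\bt^\top Y\bt\ge2s$ and $Q(\bt)=\calO(d)s^2\le s$, so $\bt\in\mathcal D$. The iterate therefore lies in
\[
\mathcal K=\{\bt\in\mathcal D:\ a>0,\ \chi\le2\omega\}.
\]

\subsection{Convergence}

Let $\bt\in\mathcal K$. Lemma~\ref{lem:unif} gives
\begin{gather*}
\bt^{*\top}Y\bt=3a+\calO(\kappa\sqrt s),\qquad \inner{G(\bt)}{\bt^*}=3sa+\calO(\kappa\sqrt s),\\
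\bt^\top Y\bt\le s\big(3-\delta\chi+\calO(\kappa)\big),\qquad Q(\bt)\ge(3-\kappa)s^2 .
\end{gather*}
Moreover, $\sqrt s\le2a$ and $\mu^2\|\nabla f_U(\bt)\|^2=\calO(\kappa\mu s)$. Therefore
\begin{equation}\label{eq:dyn}
a_+=a\big(1+\mu[3(1-s)+\calO(\kappa)]\big),\qquad s_+\le s\big(1+2\mu[3(1-s)-\delta\chi+\calO(\kappa)]\big).
\end{equation}
Taking logarithms and using $\mu\le\kappa$, we obtain
\[
\log(1-\chi_+)\ge\log(1-\chi)+2\mu\big(\delta\chi-\calO(\kappa)\big).
\]
If $\chi\ge\omega$, then $\chi$ decreases, because $\kappa$ is small in terms of $\delta$. If $\chi<\omega$, then $\chi_+\le2\omega$. So $\mathcal K$ is invariant.

In $\mathcal K$ we have $s=a^2+\calO(\omega)$, and \eqref{eq:dyn} becomes $a_+=a(1+\mu[3(1-a^2)+\calO(\omega)])$. Each step changes $\log a$ by $\calO(\mu)$. While $|1-a^2|$ exceeds a large absolute multiple of $\omega$, each step moves $\log a$ toward zero by at least $\mu\omega$. So after $\calO(\log n/(\mu\delta\omega))$ further steps, $|1-a^2|=\calO(\omega)$ holds forever. From then on $\|\bt-\bt^*\|^2=(1-a)^2+\chi s=\calO(\omega)$, and the iterates stay in $\mathcal B$.

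The segment from such an iterate to $\bt_U$ lies in $\mathcal B$, and $Q\le50$ on it because $Q$ is convex. The Hessian on the segment thus lies between $\frac\delta2I$ and $\calO(\sqrt d)I$. It follows that $\|\bt_+-\bt_U\|\le(1-\mu\delta/2)\|\bt-\bt_U\|$. Adding the lengths of the three phases proves the theorem. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:am}}

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Max-Cut on simple graphs is NP-complete \citep{gjs}. Given a graph, choose $d$ polynomial in its size and add isolated vertices so that it has $\lfloor d^\gamma\rfloor$ vertices. Let $\bt^*$ be the first coordinate vector, and sample $X$ to polynomial precision. Form $\by$ as in Theorem~\ref{thm:red} and run the oracle with $\tol=d^{-1/2}$. With probability at least $(1/2-o(1))\cdot2/3$, we obtain a maximum cut. The size of a cut can be checked, so $\mathsf{NP}=\mathsf{RP}$.

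(b) Take $U=[n]$. By \eqref{eq:std2}, $\max_i|y_i|\le2\log n+c$. For large $d$ this is at most $(2-\delta)n/d$, because $(2-\delta)(1+\delta)>2$. Also $\|\be\|_2\le c\sqrt n$. Now apply Theorem~\ref{thm:gd}.

(c) By (b), we may assume $n\le2d\log d$. Let $c_2$ be the constant $c$ of Theorem~\ref{thm:gd}, and put $\sigma_0=c\,d^{-1/2}$ with $c$ small. Form $U$ by discarding the $\lfloor c_2n\rfloor$ largest values of $|y_i|$. Since $\sum_i|y_i|\le3n$, the remaining values are at most $3/c_2\le n/d$. Thus \eqref{eq:adm} holds, and Algorithm~\ref{alg:gd} returns $\tilde\bt$ with $\|\tilde\bt-\bt^*\|\le4\sigma_0$, after possibly changing the sign of $\bt^*$.

By the first bound in Appendix~\ref{app:min}, the full loss $f$ has a global minimizer within $3\sigma_0$ of $\bt^*$. It lies in the ball of radius $7\sigma_0$ around $\tilde\bt$. For $\bt$ in this ball, $h_i=\inner{\bx_i}{\bt-\bt^*}$ satisfies $|h_i|\le22c$. The weights in the Hessian obey
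\[
3(z_i+h_i)^2-y_i\ge z_i^2-6h_i^2-|\eta_i|\ge z_i^2-\calO(c).
\]
By Lemma~\ref{lem:unif}(a) and \eqref{eq:std1}, $\frac12I\preceq\nabla^2f\preceq\calO(\log n)I$ on the ball. Projected gradient descent on the ball therefore converges linearly to the global minimizer.

In (b) and (c), the iterates stay in a bounded region on which each step is $\mathrm{poly}(n)$-Lipschitz. There are $\mathrm{poly}(n,\log(1/\tol))$ steps, so polynomially many bits of precision suffice. \qed

\subsection{Proof of Theorem~\ref{thm:am}}

Let $C^*$ be the corrupted set and $\epsilon=k/n$. By \eqref{eq:std1}, any $k$ of the numbers $z_i^4$ sum to at most $\sqrt{106\epsilon}\,n$.

Preprocessing discards $k$ indices, and $|C^*|\le k$. So it discards at least as many clean indices as it keeps corrupted ones. Clean responses are nonnegative, so each discarded clean response is at least as large as every retained response. The retained corrupted responses can thus be matched to distinct clean responses that are at least as large. It follows that
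\[
0\le y_i\le4\log n\ \text{ and }\ |\eta_i|\le4\log n\quad(i\in\tilde S),\qquad \|\be_{\tilde S}\|_2^2\le2\sqrt{106\epsilon}\,n .
\]
For small $\epsilon_0$ and large $C$, every $U\subset\tilde S$ of size $n-2k$ therefore satisfies \eqref{eq:adm}.

Fix a round $t$. Choose the sign of $\bt^*$ so that $\|\bt^t-\bt^*\|=\dist(\bt^t,\bt^*)$, and put $\bh=X(\bt^t-\bt^*)$. The same counting argument gives an injection $\pi$ from $U^t\cap C^*$ to the clean indices of $\tilde S\setminus U^t$. By the choice of $U^t$, the absolute residual at $i$ is at most that at $\pi(i)$. Hence, for $i\in U^t\cap C^*$,
\[
|\eta_i|\le\sum_{l\in\{i,\pi(i)\}}\big|\inner{\bx_l}{\bt^t}^2-z_l^2\big|\le\sum_{l\in\{i,\pi(i)\}}\big(2|z_l||h_l|+h_l^2\big).
\]
Multiply by $|\eta_i|$ and use $2|\eta_iz_lh_l|\le\eta_i^2/4+4z_l^2h_l^2$. Summing over $i$ gives
\[
\|\be_{U^t}\|_2^2\le2\sum_lw_lh_l^2,
\]
where $w_l=4z_l^2+|\eta_i|$ for $l\in\{i,\pi(i)\}$, and $w_l=0$ for all other $l$. We have $\|\bw\|_\infty\le20\log n$ and $\|\bw\|_2=\calO(\epsilon^{1/4}\sqrt n)$. By Lemma~\ref{lem:w},
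\[
\|\be_{U^t}\|_2^2\le\calO\big(d\log n+\epsilon^{1/4}n\big)\,\dist(\bt^t,\bt^*)^2\le\frac n{36}\,\dist(\bt^t,\bt^*)^2 .
\]
Theorem~\ref{thm:gd} now gives $\dist(\bt_{U^t},\bt^*)\le\frac12\dist(\bt^t,\bt^*)$, and the oracle adds an error of at most $\tol$. \qed

\end{document}
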